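# A short proof of spectral nonexpansion for limited memory preconditioners with projected vectors in the symmetric indefinite case

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A limited memory preconditioner (LMP) $H$ for a nonsingular symmetric indefinite matrix $A$ is built from the $k$ columns of a matrix $S$ such that $S^TAS$ is nonsingular. Suppose that each column lies in the positive or in the negative invariant subspace of $A$. A theorem of Gratton, Mercier, Tardieu and Vasseur then states that $k$ eigenvalues of $HA$ equal 1, that the others interlace with the eigenvalues of $A$ of the same sign, and that the ratio of the extreme eigenvalue moduli is bounded accordingly. We give a short, self-contained proof of this theorem under the same assumptions. A one-line identity turns Ritz vectors of $A^{-1}$ into eigenvectors of $HA$, and the theorem is read off from the resulting basis. No reduction to the definite case and no earlier result on preconditioning is used. The same identity recovers the known formulas for the spectrum of $HA$ and the inertia of $H$, which need no assumption on the location of the columns.

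KEY WORDS: limited memory; preconditioners; interlacing; Ritz vectors; symmetric indefinite matrices

## 1. INTRODUCTION

When several linear systems share the same coefficient matrix $A$, a few vectors collected during one solution can be used to precondition the following ones. Limited memory preconditioners do so through a quasi-Newton formula. Since the collected vectors may be poor approximations of eigenvectors, it is important to know that such a preconditioner $H$ cannot spread the spectrum, except by placing eigenvalues at 1.

For symmetric positive definite matrices, Morales and Nocedal [1] have built preconditioners from limited memory quasi-Newton updates. Gratton, Sartenaer and Tshimanga [2, Theorem 3.4] have proved that, for any $k$ linearly independent vectors, $HA$ has $k$ eigenvalues at 1 while the others interlace with those of $A$. The same operator is known as the balancing preconditioner, whose spectrum is closely related to that of the deflated matrix [3, 4]. We refer the reader to [5, 6] for more recent work on this class.

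For nonsingular symmetric indefinite matrices, interlacing fails in general. Gratton, Mercier, Tardieu and Vasseur [7, Theorem 5] have restored it by first projecting each vector onto the positive or the negative invariant subspace of $A$. Their proof, the only one that we know of, is a reduction in four lemmas. It splits the low-rank term of $H$, shows that both subspaces are invariant under $H$, block diagonalizes $HA$, and recognizes each block of $H$ as an LMP for a definite matrix. The inequalities themselves are then taken from [2, Theorem 3.4] and from its negative definite counterpart.

Our objective is to prove this theorem directly, by writing down a basis of eigenvectors of $HA$. The identity of Lemma 2 below replaces both the four lemmas and the theorem for definite matrices. The only other tool is Cauchy's interlacing theorem, whose short proof is included.

Several ingredients are known. The closest result is due to Gaul [8, Corollary 3.25], who describes the nonzero spectrum of a deflated matrix through a compression of $A^{-1}$. This description is quoted in the proof of [7, Theorem 2], but is not used there to obtain interlacing. Ritz values of $A^{-1}$ underlie the notion of harmonic Ritz values [9], and interlacing through the inverse is a classical device for Schur complements [10]. What we add is the direct verification of the eigenvectors and the proof built on it. Combining the formula of [8] with Cauchy's theorem would still require a proof of that formula, and a further argument to assign the eigenvalues to the two blocks. With explicit eigenvectors, both steps disappear.

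In Section 2, we fix the notation and recall Cauchy's theorem. Section 3 contains the identity and the proof of the theorem, followed by a complement on unprojected vectors. Two small examples are discussed in Section 4, and Section 5 concludes.

## 2. INTERLACING FOR SYMMETRIC MATRICES

This section collects the standard material needed later.

### 2.1. *Notation*

All matrices are real, and orthogonality refers to the Euclidean inner product. We write $\mathcal R(S)$ for the range of $S$ and $I_N$ for the identity matrix of order $N$. Eigenvalues are counted with multiplicity, and empty blocks are allowed. The inertia $\mathrm{In}(B)$ of a symmetric matrix lists its numbers of negative, zero and positive eigenvalues. For a nonsingular matrix $M$, $\kappa(M)$ is the largest modulus of an eigenvalue divided by the smallest. This is the condition number bounded in [7].

### 2.2. *Cauchy's interlacing theorem*

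We state Cauchy's theorem in terms of Ritz pairs, with the usual proof by a dimension count; see, for example, [11].

**Lemma 1**
Let $B$ be symmetric, and let $\mathcal I$ be a $B$-invariant subspace of dimension $n$ on which $B$ has eigenvalues $\beta_1\geq\dots\geq\beta_n$. Every subspace $\mathcal Z\subset\mathcal I$ of dimension $n-p$ has an orthonormal basis $z_1,\dots,z_{n-p}$ such that, for some scalars $\theta_j$,

$$Bz_j-\theta_jz_j\perp\mathcal Z,\qquad \beta_j\geq\theta_j\geq\beta_{j+p}.$$

*Proof*
The spectral theorem gives an orthonormal basis of $\mathcal Z$ with $z_i^TBz_j=\theta_j\delta_{ij}$ and $\theta_1\geq\dots\geq\theta_{n-p}$, whence the first relation. Let $q_1,\dots,q_n\in\mathcal I$ be orthonormal eigenvectors for $\beta_1,\dots,\beta_n$. The dimensions of $\mathrm{span}(z_1,\dots,z_j)$ and $\mathrm{span}(q_j,\dots,q_n)$ add up to $n+1$. These spaces therefore share a unit vector $v$, and $\theta_j\leq v^TBv\leq\beta_j$. Likewise, $\mathrm{span}(z_j,\dots,z_{n-p})$ and $\mathrm{span}(q_1,\dots,q_{j+p})$ share a unit vector $w$, and $\beta_{j+p}\leq w^TBw\leq\theta_j$. □

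## 3. LIMITED MEMORY PRECONDITIONERS FOR SYMMETRIC INDEFINITE MATRICES

We now define the preconditioner, find eigenvectors of $HA$, and deduce the nonexpansion theorem.

### 3.1. *Definition*

Throughout, $A$ is a nonsingular symmetric indefinite matrix of order $N$. Nonsingularity is also assumed, implicitly, in [7, Section 3.4].

**Definition 1**
Let $S\in\mathbb R^{N\times k}$ be such that $S^TAS$ is nonsingular, and put $\mathscr S=\mathcal R(S)$. The limited memory preconditioner associated with $S$ is

$$H=(I_N-TA)(I_N-AT)+T,\qquad T=S(S^TAS)^{-1}S^T. \tag{1}$$

Note that $S$ has full column rank, that $TAs=s$ for $s\in\mathscr S$, and that $Tz=0$ for $z\perp\mathscr S$.

### 3.2. *Eigenvectors of HA*

The next lemma contains all that we need to know about $H$.

**Lemma 2**
Let $H$ be given by (1).

(i) If $s\in\mathscr S$, then $HAs=s$.

(ii) If $Ax\perp\mathscr S$ and $Ax-\mu x\in\mathscr S$, then $HAx=\mu x$.

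*Proof*
By (1), $HAv=(I_N-TA)A(v-TAv)+TAv$ for every $v$. Thus (i) follows from $TAs=s$. In (ii), we have $TAx=0$ and $Ax=\mu x+s$ with $s\in\mathscr S$, so that

$$HAx=(I_N-TA)Ax=(I_N-TA)(\mu x+s)=\mu x. \qquad\square$$

### 3.3. *Nonexpansion of the spectrum of HA*

Let $\mathcal I_+$ and $\mathcal I_-$ be spanned by the eigenvectors of $A$ with positive and negative eigenvalues, respectively. They are orthogonal complements of each other, of dimensions $N_+$ and $N_-$. Let the columns of $Q_\pm$ form an orthonormal basis of $\mathcal I_\pm$, and put

$$A_\pm=Q_\pm^TAQ_\pm,\qquad H_\pm=Q_\pm^THQ_\pm.$$

We denote the eigenvalues of $A_\pm$ by $\sigma_1^\pm\leq\dots\leq\sigma_{N_\pm}^\pm$. The following statement is [7, Theorem 5].

**Theorem 1**
Let $H$ be given by (1) with $S=[S_+,S_-]$, where the $k_+$ columns of $S_+$ lie in $\mathcal I_+$ and the $k_-$ columns of $S_-$ lie in $\mathcal I_-$.

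(a) The eigenvalues of $H_+A_+$ are 1, taken $k_+$ times, and numbers $\mu_j^+$ satisfying

$$\sigma_j^+\leq\mu_j^+\leq\sigma_{j+k_+}^+,\qquad j=1,\dots,N_+-k_+.$$

(b) The eigenvalues of $H_-A_-$ are 1, taken $k_-$ times, and numbers $\mu_j^-$ satisfying

$$\sigma_j^-\leq\mu_j^-\leq\sigma_{j+k_-}^-,\qquad j=1,\dots,N_--k_-.$$

(c) These two lists together form the spectrum of $HA$, and

$$\kappa(HA)\leq\frac{\max\{1,\ \sigma_{N_+}^+,\ |\sigma_1^-|\}}{\min\{1,\ \sigma_1^+,\ |\sigma_{N_-}^-|\}}. \tag{2}$$

*Proof*
Fix one of the two signs, and write $\sigma_j=\sigma_j^\pm$. Let $\mathcal Z$ be the orthogonal complement of $\mathcal R(S_\pm)$ in $\mathcal I_\pm$. It has dimension $N_\pm-k_\pm$, and $\mathcal Z\perp\mathscr S$ because $\mathcal I_+\perp\mathcal I_-$.

The $\sigma_j$ all have the same sign, so the eigenvalues of $A^{-1}$ on $\mathcal I_\pm$ are $1/\sigma_1\geq\dots\geq1/\sigma_{N_\pm}$. Lemma 1 with $B=A^{-1}$ gives a basis $(z_j)$ of $\mathcal Z$ and scalars $\theta_j$ with $1/\sigma_j\geq\theta_j\geq1/\sigma_{j+k_\pm}$. We set

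$$x_j=A^{-1}z_j\in\mathcal I_\pm,\qquad \mu_j=1/\theta_j,\qquad\text{so that}\quad\sigma_j\leq\mu_j\leq\sigma_{j+k_\pm}.$$

The residual $x_j-\theta_jz_j$ lies in $\mathcal I_\pm$ and is orthogonal to $\mathcal Z$. Hence

$$z_j-\mu_jx_j\in\mathcal R(S_\pm). \tag{3}$$

Since $Ax_j=z_j\perp\mathscr S$, relation (3) and Lemma 2 give $HAx_j=\mu_jx_j$ and $HAS_\pm=S_\pm$.

By (3) again, the $x_j$ and the columns of $S_\pm$ span $\mathcal Z\oplus\mathcal R(S_\pm)=\mathcal I_\pm$. These $N_\pm$ vectors thus form a basis of $\mathcal I_\pm$ made of eigenvectors of $HA$. As $AQ_\pm=Q_\pm A_\pm$, we have $H_\pm A_\pm=Q_\pm^T(HA)Q_\pm$, which is the matrix of $HA$ on $\mathcal I_\pm$. This proves (a) and (b).

The two bases together form a basis of $\mathbb R^N$, so the two lists form the spectrum of $HA$. By (a) and (b), the modulus of every eigenvalue lies between the denominator and the numerator of (2), which proves (c). □

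The argument does not require both signs to occur. Taking $N_-=0$ or $N_+=0$, and omitting the absent terms in (2), it also proves the two results for definite matrices on which the original proof relies [7, Theorem 1 and Corollary 1].

### 3.4. *Spectrum and inertia for unprojected vectors*

This subsection is not needed for Theorem 1. It shows that Lemma 2 also yields the spectrum and inertia formulas of [7, Theorems 2–4], in which the columns of $S$ need not lie in $\mathcal I_\pm$.

**Theorem 2**
Let $S$ and $H$ be as in Definition 1, and let the columns of $Z$ form an orthonormal basis of $\mathscr S^\perp$. Then $C=Z^TA^{-1}Z$ and $W=[S,A^{-1}Z]$ are nonsingular, and

$$W^{-1}(HA)W=\mathrm{diag}(I_k,C^{-1}), \tag{4}$$

$$\mathrm{In}(C)=\mathrm{In}(A)-\mathrm{In}(S^TAS),\qquad \mathrm{In}(H)=\mathrm{In}(S^TAS)+(0,0,N-k). \tag{5}$$

Moreover, $C^{-1}$ has no eigenvalue in the open interval $(\sigma_{N_-}^-,\sigma_1^+)$.

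*Proof*
If $Sy+A^{-1}Zw=0$, multiplication by $S^TA$ gives $y=0$, and then $w=0$. Thus $W$ is nonsingular. Since $W^TAW=\mathrm{diag}(S^TAS,C)$, the matrix $C$ is nonsingular, and Sylvester's law of inertia gives the first formula in (5).

The claims are unaffected by a change of orthonormal basis of $\mathscr S^\perp$. We may therefore take for $Z$ the basis given by Lemma 1 with $B=A^{-1}$, $\mathcal I=\mathbb R^N$ and $\mathcal Z=\mathscr S^\perp$. Then $C=\mathrm{diag}(\theta_j)$ with $1/\sigma_{N_-}^-\leq\theta_j\leq1/\sigma_1^+$, which proves the last assertion. Lemma 2, applied to the columns of $S$ and to $x=A^{-1}z_j$ with $\mu=1/\theta_j$, gives (4). Finally,

$$(AW)^TH(AW)=W^TAW\,\mathrm{diag}(I_k,C^{-1})=\mathrm{diag}(S^TAS,I_{N-k}),$$

which gives the second formula in (5). □

The formulas of [7] are stated for $AH=(HA)^T$ and for the matrix $Z^T(I_N-AT)AZ$. The latter equals $C^{-1}$. Indeed, $(I_N-AT)A$ vanishes on $\mathscr S$, so it is unchanged by right multiplication by $ZZ^T$. Hence $Z^T(I_N-AT)AZ\,C=Z^T(I_N-AT)Z=I_{N-k}$.

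## 4. ILLUSTRATIONS

Two small examples clarify the assumption and the conclusion of Theorem 1.

### 4.1. *Role of the projection*

Consider $A=\mathrm{diag}(2,-1)$ and $S=(1,1)^T$, the counterexample given in [7, Section 3.4]. Here $Z=(1,-1)^T/\sqrt2$ and $C=\frac12(\frac12-1)=-\frac14$, so that $HA$ has eigenvalues 1 and $-4$. The positive and negative parts of $A^{-1}$ partly cancel in $C$, and this creates a large eigenvalue. The projection rules out such a cancellation. By Theorem 2, it is not needed to keep the eigenvalues away from zero.

### 4.2. *Meaning of the condition number*

Consider $A=\mathrm{diag}(1,9,-1)$ and $S=S_+=(3,1,0)^T$. For the positive sign, the proof of Theorem 1 gives $z_1=(1,-3,0)^T/\sqrt{10}$ and $\theta_1=1/5$, with $x_1$ parallel to $(3,-1,0)^T$. A direct computation confirms that

$$HA=\begin{pmatrix}3&-6&0\\-2/3&3&0\\0&0&-1\end{pmatrix}$$

has eigenvalues $1$, $5$ and $-1$. Thus $\kappa(HA)=5$, and the bound in (2) is 9.

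The ratio $r\geq1$ of the singular values of the leading $2\times2$ block $M$ satisfies $r+1/r=\|M\|_F^2/\det M=98/9$, so that $r>9$. Hence (2) must be read as a bound on eigenvalues, as it is in the proof in [7], and not as a bound on the Euclidean condition number.

## 5. CONCLUSIONS

We have reproved the nonexpansion theorem of [7] under its original assumptions: $A$ and $S^TAS$ are nonsingular, and each column of $S$ lies in the positive or in the negative invariant subspace of $A$. The proof rests on the fact that $HA$ fixes $\mathscr S$ and that its remaining eigenpairs come from Ritz pairs of $A^{-1}$ on $\mathscr S^\perp$. The invariance of the two subspaces under $HA$, its block structure and the results for definite matrices, which were prerequisites of the original proof, are now consequences of this fact.
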